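# A Short Proof of the 0–1 Coverage Theorem for the Adaptive LASSO Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Amann (2018) found a set $\mathcal M$ that separates valid from invalid confidence sets based on the adaptive LASSO estimator under partially consistent tuning. After scaling, open supersets of $\mathcal M$ have asymptotic infimal coverage probability 1, while shrunken versions of $\mathcal M$ have asymptotic infimal coverage probability 0. The existing proofs derive the estimator's limit distributions and then determine the minimizers of a family of random functions. We prove the full theorem without either step, using only the finite-sample optimality conditions and the asymptotic normality of least squares. The assumption that the tuning parameters are $o(n)$ is not needed.

## 1 Introduction

> Simplify, simplify.
>
> *Henry David Thoreau*

The LASSO of Tibshirani (1996) selects variables and estimates their coefficients in one convex minimization. Zou (2006) weighted its penalty by a preliminary estimate and showed that the resulting adaptive LASSO estimator can have the oracle property. That property concerns fixed parameters, whereas a confidence set has to be valid uniformly over the parameter space. For orthogonal regressors, Pötscher and Schneider (2009, 2010) determined the uniform convergence rate and showed that, under consistent tuning, the asymptotic infimal coverage probability of a symmetric interval jumps from 0 to 1 at a critical length. Ewald and Schneider (2015) treated the ordinary LASSO with general regressors.

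Amann (2018, Theorem 22) established the jump for the adaptive LASSO with general regressors and componentwise tuning; see also Amann and Schneider (2023, Theorem 9). Their argument has three stages. First, the scaled estimation error is shown to converge in law to the minimizer of a random function that may take the value $\infty$. In the thesis this requires an adaptation of a theorem of Geyer (1996). Second, the union of all such minimizers is identified with an explicit set $\mathcal M$. Third, the coverage statements are deduced. Reichold and Schneider (2026) carry the coverage-one statement over to cointegrating regressions, again building on the estimator's moving-parameter asymptotics.

In this note we omit the first two stages. Several of our ingredients come from the earlier work.

- The finite-sample inequality (4) below is Lemma 1 of Amann (2018), who remarks at the start of his Section 4 that it yields some confidence set with coverage 1. Amann and Schneider use it after their Proposition 8 as an informal motivation for $\mathcal M$, and rely on the distribution theory to make this precise and sharp.
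- Lemma 2(b) and its proof via Pólya's theorem correspond to one case of Lemmas 14 and 27 of the thesis.
- Parameters with one small component and all others large are used after Theorem 19 of the thesis to show that the convergence rate is exact.

Our contribution is to turn that informal motivation into a proof of both halves of the theorem. For the first half, a single function measuring the violation of the constraints of $\mathcal M$ suffices. For the second, we write complementary slackness as a product, which becomes a perfect square at a suitable parameter. Every statement about the adaptive LASSO that we use is proved here.

Section 2 fixes the setting. Section 3 records the optimality conditions and Section 4 their asymptotic consequences. The theorem is proved in Section 5.1. Section 5.2 is a supplement showing that the same method gives the minimality of $\mathcal M$. Section 6 concludes, and the appendix states the two textbook results we rely on.

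## 2 Setting

> Begin at the beginning.
>
> *Lewis Carroll*

### 2.1 Model assumptions

We consider the model $y=\mathbf X_n\beta+\varepsilon$ of Amann (2018), with $k$ fixed.

i. The parameter $\beta\in\mathbb R^k$ is deterministic and may depend on $n$.

ii. The errors $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d. with mean 0 and variance $\sigma^2\in(0,\infty)$.

iii. The matrix $\mathbf X_n\in\mathbb R^{n\times k}$ has deterministic rows $x_1,\dots,x_n$ and rank $k$.

iv. The matrices $\mathbf C_n=\mathbf X_n'\mathbf X_n/n$ converge to a positive definite matrix $\mathbf C$.

Let $\hat\beta_n^{\mathrm{LS}}$ be the least squares estimator. Its error does not depend on $\beta$ and satisfies (see the appendix)

$$\xi_n:=\sqrt n\,(\hat\beta_n^{\mathrm{LS}}-\beta)\xrightarrow{d}Z\sim N(\mathbf 0,\sigma^2\mathbf C^{-1}).\tag{1}$$

### 2.2 Definition of the adaptive LASSO estimator

Put $\hat w_{n,j}=1/|\hat\beta^{\mathrm{LS}}_{n,j}|$, with $\hat w_{n,j}=0$ if $\hat\beta^{\mathrm{LS}}_{n,j}=0$. Given deterministic $\lambda_{n,j}\ge0$, the estimator $\hat\beta_n^{\mathrm A}$ is the unique minimizer of

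$$L_n(v)=\|y-\mathbf X_nv\|^2+2\sum_{j=1}^k\lambda_{n,j}\hat w_{n,j}|v_j|.$$

With $\lambda_n^*=\max_j\lambda_{n,j}$, we assume throughout that, for all $j$,

$$\lambda_n^*\to\infty,\qquad\frac{\lambda_{n,j}}{\lambda_n^*}\to\lambda_{0,j}\in[0,1],\qquad\frac{\sqrt{\lambda_n^*}}{\lambda_{n,j}}\to\psi_j\in[0,\infty].$$

The last ratio is read as $\infty$ when $\lambda_{n,j}=0$. Note that $\max_j\lambda_{0,j}=1$. We only consider $n$ large enough that $\lambda_n^*>0$.

### 2.3 Notation

We measure everything in units of $s_n=\sqrt{\lambda_n^*/n}$ and drop the index $n$ from the rescaled quantities. The two estimators, their difference and the estimation error become

$$a=\frac{\hat\beta_n^{\mathrm A}}{s_n},\qquad b=\frac{\hat\beta_n^{\mathrm{LS}}}{s_n},\qquad z=a-b,\qquad u=\frac{\hat\beta_n^{\mathrm A}-\beta}{s_n}.$$

Thus

$$b=\frac{\beta}{s_n}+\frac{\xi_n}{\sqrt{\lambda_n^*}},\qquad u=z+\frac{\xi_n}{\sqrt{\lambda_n^*}}.\tag{2}$$

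We also write

$$g=\mathbf C_nz,\qquad\ell_j=\frac{\lambda_{n,j}}{\lambda_n^*},\qquad p_j=\frac{\ell_j}{|b_j|}\quad(p_j=0\text{ if }b_j=0).$$

## 3 Properties of the adaptive LASSO estimator

> The little things are infinitely the most important.
>
> *Arthur Conan Doyle*

The following lemma contains all that the theorem requires from the minimization problem.

**Lemma 1.** For every $y$ and every $j$,

$$|g_j|\le p_j,\tag{3}$$

$$z_jg_j\le\ell_j,\tag{4}$$

$$\big(|z_j|-|b_j|\big)\big(|g_j|-p_j\big)=0.\tag{5}$$

**Proof.** By the normal equations, $L_n(s_nv)/\lambda_n^*$ differs by a constant from

$$(v-b)'\mathbf C_n(v-b)+2\sum_jp_j|v_j|.$$

This function is minimized at $a$, so its one-sided derivatives at $a$ along the $j$-th axis are nonnegative. This gives (3), and $g_j=-p_j\operatorname{sgn}(a_j)$ whenever $a_j\ne0$. In particular $a_jg_j=-p_j|a_j|\le0$, and hence

$$z_jg_j=a_jg_j-b_jg_j\le|b_j|p_j\le\ell_j.$$

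In (5), the first factor vanishes if $a_j=0$ and the second vanishes otherwise. ❑

## 4 Asymptotic behaviour of the adaptive LASSO estimator

> In the long run we are all dead.
>
> *John Maynard Keynes*

Next we show that the estimation error $u$ may be replaced by $z$, and that the penalty disappears in components with $\psi_j=\infty$.

**Lemma 2.** Let $\beta=\beta_n$ be any sequence of parameters.

(a) The vectors $z$ and $g$ are bounded by a deterministic constant, and

$$u=z+o_p(1),\qquad\mathbf Cu=g+o_p(1),\qquad u_j(\mathbf Cu)_j=z_jg_j+o_p(1).$$

(b) If $\psi_j=\infty$, then $p_j\xrightarrow{p}0$.

**Proof.** (a) Summing (4) over $j$ gives $z'\mathbf C_nz\le k$. By assumption iv, this bounds $z$ and $g$. The three relations now follow from (1), (2), $\lambda_n^*\to\infty$ and $\mathbf C_n\to\mathbf C$.

(b) Here $\eta_n=\lambda_{n,j}/\sqrt{\lambda_n^*}\to0$. Fix $\epsilon>0$. By (2), $p_j>\epsilon$ implies

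$$|\xi_{n,j}+\sqrt n\,\beta_{n,j}|<\eta_n/\epsilon.$$

This places $\xi_{n,j}$ in a deterministic interval whose length tends to 0. By (1) and Pólya's theorem, the distribution function of $\xi_{n,j}$ converges uniformly to a normal one, which is uniformly continuous. So the probability of that interval tends to 0, wherever it lies. ❑

## 5 Confidence sets

> Can you derive the result differently? Can you see it at a glance?
>
> *George Pólya*

### 5.1 Coverage of the confidence sets

For $d\in\mathbb R$ let

$$\mathcal M^{d\lambda_0,\psi}=\big\{m\in\mathbb R^k:\ m_j(\mathbf Cm)_j\le d\lambda_{0,j}\text{ for all }j,\ \ (\mathbf Cm)_j=0\text{ whenever }\psi_j=\infty\big\},$$

and put $\mathcal M=\mathcal M^{\lambda_0,\psi}$.

**Theorem 3** (Amann, 2018, Theorem 22). *If $\mathcal O$ is open and contains $\mathcal M$, then*

$$\lim_{n\to\infty}\inf_{\beta\in\mathbb R^k}\mathbb P_\beta\Big(\hat\beta_n^{\mathrm A}-\beta\in\sqrt{\tfrac{\lambda_n^*}{n}}\,\mathcal O\Big)=1.$$

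*If $d<1$, then*

$$\lim_{n\to\infty}\inf_{\beta\in\mathbb R^k}\mathbb P_\beta\Big(\hat\beta_n^{\mathrm A}-\beta\in\sqrt{\tfrac{\lambda_n^*}{n}}\,\mathcal M^{d\lambda_0,\psi}\Big)=0.$$

**Proof.** *First claim.* Define

$$F(m)=\sum_{j=1}^k\max\{m_j(\mathbf Cm)_j-\lambda_{0,j},\,0\}+\sum_{j:\,\psi_j=\infty}|(\mathbf Cm)_j|.$$

This function is continuous and positive outside $\mathcal M$. Moreover, $F(m)\ge m'\mathbf Cm-k\to\infty$ as $\|m\|\to\infty$. Hence there is a $\delta>0$ with $F\ge\delta$ on the closed set $\mathbb R^k\setminus\mathcal O$.

Along any sequence $\beta_n$, Lemma 2 together with (3) and (4) gives

$$0\le F(u)\le\sum_{j=1}^k|\ell_j-\lambda_{0,j}|+\sum_{j:\,\psi_j=\infty}p_j+o_p(1)=o_p(1).$$

Therefore $\mathbb P_{\beta_n}(u\in\mathcal O)\ge\mathbb P_{\beta_n}(F(u)<\delta)\to1$. Choosing $\beta_n$ to attain the infimum up to $1/n$ proves the claim.

*Second claim.* Fix $j$ with $\lambda_{0,j}=1$, put $t=\sqrt{(\mathbf C^{-1})_{jj}}>0$, and choose

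$$\beta_{n,j}=t\,s_n,\qquad\beta_{n,i}=n\,s_n\quad(i\ne j).$$

By (2) we have, in probability, $b_j\to t$ and $b_i\to\infty$ for $i\neq j$. Hence $p_j\to1/t$ and, by (3), $|g_i|\le p_i\to0$ for $i\ne j$. Since $z=\mathbf C_n^{-1}g$ and $g$ is bounded, it follows that

$$z_j=t^2g_j+o_p(1).$$

Substituting into (5) yields

$$0=\big(t^2|g_j|-t\big)\big(|g_j|-1/t\big)+o_p(1)=\big(t|g_j|-1\big)^2+o_p(1).$$

So $t|g_j|\xrightarrow{p}1$, and Lemma 2(a) gives $u_j(\mathbf Cu)_j=t^2g_j^2+o_p(1)\xrightarrow{p}1$. As $d<1$,

$$\inf_\beta\mathbb P_\beta\big(u\in\mathcal M^{d\lambda_0,\psi}\big)\le\mathbb P_{\beta_n}\big(u_j(\mathbf Cu)_j\le d\big)\to0.$$

❑

**Remark.** The proof covers every $\psi\in[0,\infty]^k$, including unpenalized components. It also covers error distributions under which $\hat\beta_{n,j}^{\mathrm{LS}}=0$ has positive probability. The additional assumption $\lambda_n^*/n\to0$ of Amann (2018) was not used. Its role here is only to make the scaling factor $s_n$ tend to 0.

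### 5.2 Minimality of the confidence sets

The proof of Theorem 3 is complete. The distribution theory also shows that no point of $\mathcal M$ is superfluous, and we check that this information can be obtained directly as well. For closed proper subsets of $\mathcal M$, the second statement below is due to Amann and Schneider (2023, remark after Theorem 9).

**Proposition 4.** *Let $A\subseteq\mathbb R^k$ be a closed set that does not contain $\mathcal M$. Then*

$$\limsup_{n\to\infty}\inf_{\beta\in\mathbb R^k}\mathbb P_\beta\big(\hat\beta_n^{\mathrm A}-\beta\in s_nA\big)<1.$$

*If $\psi\in\{0,\infty\}^k$, the left-hand side equals 0.*

**Proof.** Take $m\in\mathcal M\setminus A$ and put $\gamma=\mathbf Cm$ and $J=\{j:\gamma_j\ne0\}$. Then $\psi_j<\infty$ for $j\in J$. Choose $\beta_{n,j}=-s_n\ell_j/\gamma_j$ for $j\in J$ and $\beta_{n,j}=ns_n$ otherwise. For $j\notin J$ we have $g_j\xrightarrow{p}0=\gamma_j$, as before.

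For $j\in J$ put $\alpha_j=m_j-\lambda_{0,j}/\gamma_j$. By (2), $z_j-m_j=a_j-\alpha_j+o_p(1)$. Since $m\in\mathcal M$, we have $\alpha_j\gamma_j\le0$. Together with $a_jg_j=-p_j|a_j|$ and (3), this gives

$$(a_j-\alpha_j)(g_j-\gamma_j)\le(|a_j|-|\alpha_j|)(|\gamma_j|-p_j)\le|a_j-\alpha_j|\,\big|p_j-|\gamma_j|\big|.$$

Summing over $j$ and using Lemma 2(a), we find a constant $K>0$ with

$$(u-m)'\mathbf C(u-m)\le K\Delta_n+o_p(1),\qquad\Delta_n=\sum_{j\in J}\big|p_j-|\gamma_j|\big|.$$

For $j\in J$ and large $n$, (2) gives $b_j/\ell_j=\xi_{n,j}\sqrt{\lambda_n^*}/\lambda_{n,j}-1/\gamma_j$. The limits $\psi_jZ_j-1/\gamma_j$ are almost surely nonzero, so (1) implies

$$\Delta_n\xrightarrow{d}\Delta=\sum_{j\in J}\Big|\,|\psi_jZ_j-1/\gamma_j|^{-1}-|\gamma_j|\,\Big|.$$

As $A$ is closed, there is a $\delta>0$ with $(v-m)'\mathbf C(v-m)\ge2K\delta$ for all $v\in A$. Therefore

$$\limsup_{n\to\infty}\mathbb P_{\beta_n}(u\in A)\le\mathbb P(\Delta\ge\delta).$$

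The right-hand side is less than 1 because $\Delta<\delta$ for $Z$ near $\mathbf 0$. If $\psi\in\{0,\infty\}^k$, then $\psi_j=0$ on $J$, and so $\Delta=0$. ❑

In particular, $\mathcal M$ is the smallest closed set for which the first claim of Theorem 3 holds. Indeed, a closed set missing a point of $\mathcal M$ has an open superset whose closure misses that point too.

## 6 Conclusion

> Less is more.
>
> *Robert Browning*

Each relation of Lemma 1 accounts for one feature of the 0–1 coverage theorem. Inequality (4) produces the quadratic constraints of $\mathcal M$, inequality (3) produces its linear constraints, and identity (5) shows that the constant $d=1$ is attained.

The theorem therefore needs no limiting objective function, no result on the convergence of minimizers, no case analysis of those minimizers and no extraction of subsequences. The regime $0<\psi_j<\infty$, in which the limit of the estimator can be random, requires no separate treatment. The limit distributions found by Amann and Schneider retain their own interest, since they describe the estimator along each individual parameter sequence.

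## A Appendix

We state the two classical results used above. Both also enter the original proof.

**Asymptotic normality of least squares** (van der Vaart, 1998, Example 2.28). Suppose the errors are i.i.d. with mean 0 and variance $\sigma^2$, the design is deterministic with full rank, and $\max_{i\le n}x_i(\mathbf X_n'\mathbf X_n)^{-1}x_i'\to0$. Then

$$(\mathbf X_n'\mathbf X_n)^{1/2}(\hat\beta_n^{\mathrm{LS}}-\beta)\xrightarrow{d}N(\mathbf 0,\sigma^2\mathbf I).$$

In our setting, $\|x_n\|^2/n=\operatorname{tr}\mathbf C_n-\frac{n-1}{n}\operatorname{tr}\mathbf C_{n-1}\to0$, and hence $\max_{i\le n}\|x_i\|^2/n\to0$. With assumption iv, this verifies the hypothesis and gives (1).

**Pólya's theorem** (van der Vaart, 1998, Lemma 2.11). If real random variables converge in law to a limit with a continuous distribution function, then their distribution functions converge uniformly on $\mathbb R$.
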